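\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cp}{\mathcal{CP}}
\newcommand{\zs}{\mathcal{Z}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cpr}{cpr}
\DeclareMathOperator{\tf}{tf}
\DeclareMathOperator{\tc}{tc}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\trace}{trace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]

\def\x{\mathbf x}
\def\y{\mathbf y}
\def\z{\mathbf z}
\def\h{\mathbf h}
\def\q{\mathbf q}
\def\e{\mathbf e}
\def\b{\mathbf b}
\def\0{\mathbf 0}
\def\1{\mathbf 1}

\title{The cp-rank of almost every graph is its number of edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

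\begin{document}
\maketitle

\begin{abstract}
\noindent
The cp-rank of a graph is the largest cp-rank of a completely positive matrix with that graph. Drew, Johnson and Loewy showed that it equals the number of edges if the graph is connected, triangle free and not a tree. We show that the same formula holds for almost all graphs. We also show that the number of edges is an upper bound for every connected graph other than a tree, and that it gives the cp-rank of \emph{every} graph on $n$ vertices up to an error of $o(n^2)$. This error cannot be reduced to $O(n^{2-\varepsilon})$ for any $\varepsilon>0$.
\end{abstract}

\section{Introduction}
A matrix $A$ is \emph{completely positive} if $A=BB^T$ for some entrywise nonnegative matrix $B$. The least possible number of columns of $B$ is the \emph{cp-rank} $\cpr(A)$. The off-diagonal nonzero entries of $A$ are the edges of a graph $G(A)$, and the \emph{cp-rank of a graph} $G$ is
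\[\cpr(G)=\max\{\cpr(A)\mid A \text{ is completely positive and } G(A)=G\}.\]
This paper is about how $\cpr(G)$ depends on $G$.

Drew, Johnson and Loewy \cite{DJL} proved that $\cpr(G)=|E(G)|$ if $G$ is connected, triangle free and not a tree. They conjectured that $p_n=\cpr(K_n)$, the largest cp-rank in order $n$, equals $\lfloor n^2/4\rfloor$ for $n\ge 4$. In terms of the size $\tf(G)$ of a largest triangle free subgraph of $G$, this DJL conjecture reads $\cpr(K_n)=\tf(K_n)$. Shaked-Monderer \cite{Shak15} observed that $\cpr(G)\ge\tf(G)$, asked when equality holds, and proved it for wheels and for connected outerplanar graphs with $\tf(G)\ge n$. These results on graphs are among the main tools in her work on the conjecture for order $6$ \cite{Shak17}.

For complete graphs the equality fails when $n\ge 7$, and $p_n$ is asymptotic to $n^2/2$, as shown by Bomze, Schachinger and Ullrich \cite{BSU14,BSU15}. Their lower bound was improved by Schachinger \cite{Schach} and recently by Lavi \cite{Lavi}, who obtained $p_n\ge n(n-3)/2-1$. In the other direction, $p_n\le n(n+1)/2-4$ for $n\ge5$ \cite{SBBJS}. Much less is known about other dense graphs. The general bounds
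\[\tf(G)\le \cpr(G)\le |E(G)|+n,\]
the second of which is Carath\'eodory's theorem, differ by a factor of about $2$ for a typical graph on $n$ vertices.

We close this gap asymptotically for all dense graphs, and exactly for almost all graphs. Let $\tc(G)$ be the number of components of $G$ that are trees, isolated vertices included.

\begin{theorem}\label{thm:upper}
Every graph $G$ satisfies $\cpr(G)\le |E(G)|+\tc(G)$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $\varepsilon>0$ and let $n$ be sufficiently large. Then every graph $G$ on $n$ vertices satisfies
\[\cpr(G)\ge |E(G)|-\varepsilon n^2,\]
and some graph $G$ on $n$ vertices satisfies $\cpr(G)\le |E(G)|-n^{2-\varepsilon}$.
\end{theorem}

Let $G_{n,p}$ be the random graph on $n$ vertices in which each pair is an edge with probability $p$, independently of the other pairs. Our main result is the following. Its case $p=1/2$ is the statement in the title.

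\begin{theorem}\label{thm:main}
For every fixed $0<p<1$, the probability that $\cpr(G_{n,p})=|E(G_{n,p})|$ tends to $1$ as $n\to\infty$.
\end{theorem}

The lower bounds follow the principle of \cite{BSU14,BSU15}: a copositive matrix with finitely many zeros, up to scaling, yields completely positive matrices whose cp-rank is the dimension of the span of the outer products of these zeros. We start from the cosine matrices that Lavi \cite{Lavi} attaches to a regular polygon, which for the pentagon belong to the family of Hildebrand \cite{Hild}. We allow arbitrary points of the circle, and we need copositivity only on the cliques of $G$. A random placement of the vertices and the regularity lemma then give Theorem \ref{thm:lower}. In Lavi's construction the dimension falls short of the number of edges by $n$. To prove Theorem \ref{thm:main} we remove this defect, by changing the matrix on a spanning subgraph of bounded degree whose non-edges make room for additional zeros.

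Section \ref{sec:prelim} collects the known results that we use. Theorems \ref{thm:upper}, \ref{thm:lower} and \ref{thm:main} are proved in Sections \ref{sec:upper}, \ref{sec:lower} and \ref{sec:main}, respectively.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation and terminology}
We write $\R^n_+$ for the nonnegative orthant, $\e_i$ for the standard basis vectors, and $\1$ for a vector of ones. The set of indices of the nonzero entries of $\x$ is $\supp\x$. The restrictions of a vector $\x$ and of a symmetric matrix $M$ to an index set $K$ are $\x[K]$ and $M[K]$. A \emph{cp-decomposition} of $A$ is a sum $A=\sum_{k=1}^r\b_k\b_k^T$ with $\b_k\in\R^n_+$. It is \emph{minimal} if $r=\cpr(A)$. By the usual Carath\'eodory argument, the summands of a minimal cp-decomposition are linearly independent.

Graphs are finite and simple. A \emph{clique} is a nonempty set of pairwise adjacent vertices, and $\deg v$ is the degree of a vertex $v$. We denote by $\cp(G)$ the closed cone of completely positive matrices whose graph is a spanning subgraph of $G$. Each nonzero vector in a cp-decomposition of such a matrix is supported on a clique of $G$.

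\subsection{The cp-rank of a graph}
The first proposition is \cite[Lemma 3.2]{Shak15}. It shows that $\cpr(G)$ is the maximum of the cp-rank on $\cp(G)$, and we use it in this form without further mention.

\begin{proposition}\label{pro:subgraph}
If $H$ is a subgraph of $G$, then $\cpr(H)\le\cpr(G)$.
\end{proposition}

The next one is \cite[Lemma 3.3]{BS}.

\begin{proposition}\label{pro:degree}
If $v$ is a vertex of degree $1$ or $2$ in $G$, then $\cpr(G)\le\deg v+\cpr(G-v)$.
\end{proposition}

We also need two small cases, see \cite{BS,DJL}.

\begin{proposition}\label{pro:small}
A cycle on $n\ge3$ vertices has cp-rank $n$. A nonnegative positive semidefinite matrix of rank at most $2$ is completely positive, with cp-rank at most $2$.
\end{proposition}

\subsection{Results from graph theory}
The \emph{density} of a pair $(X,Y)$ of disjoint vertex sets is the number of edges between them divided by $|X||Y|$. The pair is \emph{$\eta$-regular} if its density is within $\eta$ of that of $(X',Y')$ whenever $X'\subseteq X$, $Y'\subseteq Y$, $|X'|\ge\eta|X|$ and $|Y'|\ge\eta|Y|$. The following is Szemer\'edi's regularity lemma \cite{Sz}.

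\begin{proposition}\label{pro:regularity}
For every $\eta>0$ there is $k_0$ such that the vertices of any sufficiently large graph can be split into $k$ parts, $1/\eta\le k\le k_0$, with sizes differing by at most $1$, so that all but at most $\eta k^2$ pairs of parts are $\eta$-regular.
\end{proposition}

Both parts of the next proposition go back to Ruzsa and Szemer\'edi \cite{RS}.

\begin{proposition}\label{pro:RS}
\begin{enumerate}[{\rm(a)}]
\item There are graphs with $n$ vertices and $n^{2-o(1)}$ edges in which every edge lies in exactly one triangle.
\item A graph with $n$ vertices and $o(n^3)$ triangles can be made triangle free by deleting $o(n^2)$ edges.
\end{enumerate}
\end{proposition}

The last result is the theorem of Hajnal and Szemer\'edi \cite{HS}.

\begin{proposition}\label{pro:HS}
The vertices of a graph of maximum degree at most $k$ can be split into $k+1$ independent sets whose sizes differ by at most $1$.
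\end{proposition}

\section{Proof of the upper bound}\label{sec:upper}
We first treat matrices whose diagonal cannot be lowered, and then bound the cost of raising it.

\begin{lemma}\label{lem:mindiag}
Let $A\in\cp(G)$. If $A-t\e_j\e_j^T$ is not completely positive for any $j$ and any $t>0$, then $\cpr(A)\le|E(G)|$.
\end{lemma}

\begin{proof}
Let the columns $\b_1,\dots,\b_r$ of $B$ give a minimal cp-decomposition of $A$, and suppose that $r>|E(G)|$. Then some nontrivial combination $C=\sum_k t_k\b_k\b_k^T$ is diagonal. By linear independence $C\ne0$, and we may assume that $c_{jj}>0$ for some $j$. Let $\y$ be the $j$th row of $B$, and put $h_k=t_ky_k$. The inner product of $\h$ with the $i$th row of $B$ is $c_{ij}$. For small $s>0$ the vector $\y-s\h$ is nonnegative. Using it in place of $\y$ lowers the $jj$ entry of $BB^T$ and changes no other entry, a contradiction.
\end{proof}

\begin{lemma}\label{lem:raise}
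Let $A\in\cp(G)$, let $j$ be a non-isolated vertex of $G$, and let $t>0$. Then
\[\cpr(A+t\e_j\e_j^T)\le\max\{\cpr(A),\ \deg j+\cpr(G-j)\}.\]
\end{lemma}

\begin{proof}
If $a_{ij}=0$ for all $i\ne j$, the left side is at most $1+\cpr(G-j)$. Otherwise write $A=BB^T$, where $B\ge0$ has $r=\cpr(A)$ columns and rows $\y_1,\dots,\y_n$. Consider the polyhedron
\[P=\{\x\in\R^r_+\mid \supp\x\subseteq\supp\y_j,\ \ \x^T\y_i=a_{ij}\text{ for all } i\ne j\}.\]
It contains $\y_j$ but not $\0$. If $i\ne j$ is not adjacent to $j$, then $\y_i$ vanishes on $\supp\y_j$, and the $i$th equation is trivial. So $P$ contains a point $\x$ with at most $\deg j$ nonzero entries. Replacing the row $\y_j$ by a point of $P$ affects only the $jj$ entry of $BB^T$.

If $\|\x\|^2\ge a_{jj}+t$, some point on the segment from $\y_j$ to $\x$ has squared norm $a_{jj}+t$. Using it as the $j$th row gives a factorization of $A+t\e_j\e_j^T$ with $r$ columns.

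In the remaining case $\lambda^2\|\x\|^2=a_{jj}+t$ for some $\lambda>1$. Use $\x$ as the $j$th row, and write the columns as $x_k\e_j+\h_k$ with $j\notin\supp\h_k$. Replace each column with $x_k>0$ by the two columns
\[\lambda x_k\e_j+\lambda^{-1}\h_k\quad\text{and}\quad\sqrt{1-\lambda^{-2}}\,\h_k .\]
The result is a factorization of $A+t\e_j\e_j^T$ in which at most $\deg j$ columns have a nonzero $j$th entry. The other columns contribute a matrix of $\cp(G-j)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We use induction on the number of vertices. Both sides are additive over components, so let $G$ be connected. The claim holds for a single vertex, and for a cycle by Proposition \ref{pro:small}. Assume that $G$ is neither.

If $\deg v=1$, then $\tc(G-v)=\tc(G)$, and Proposition \ref{pro:degree} applies. Suppose that the minimum degree is $2$, and let $\deg v=2$. A tree component of $G-v$ would have at least two leaves, all adjacent to $v$, and $G$ would be a cycle. Thus $\tc(G-v)=0$, and Proposition \ref{pro:degree} applies again.

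Finally, let the minimum degree be at least $3$. Then $\tc(G-j)=0$ for all $j$, so $\deg j+\cpr(G-j)\le|E(G)|$ by induction. Given $A\in\cp(G)$, lower its diagonal entries in turn, each as far as complete positivity allows. The resulting matrix has cp-rank at most $|E(G)|$ by Lemma \ref{lem:mindiag}. By Lemma \ref{lem:raise}, this bound persists as the diagonal entries are restored one at a time.
\end{proof}

\section{Proof of the lower bound}\label{sec:lower}
Let $M$ be a symmetric matrix indexed by $V(G)$. A \emph{witness} for a clique $K$ is a vector $\y\ge\0$ with $\supp\y\subseteq K$ such that $(M\y)[K]$ is nonnegative and nonzero. The next lemma is a local test for copositivity on cliques, followed by the counting argument of \cite{BSU14,BSU15}.

\begin{lemma}\label{lem:criterion}
Let $\zs$ be a finite set of nonzero nonnegative vectors supported on cliques of $G$. Suppose that:
\begin{enumerate}[{\rm(i)}]
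\item for each $\z\in\zs$, the vector $M\z$ vanishes on $\supp\z$, and $(M\z)_w>0$ for every vertex $w$ adjacent to all of $\supp\z$;
\item every clique that contains the support of no member of $\zs$ has a witness.
\end{enumerate}
Then $\cpr(G)\ge\dim\spa\{\z\z^T\mid\z\in\zs\}$.
\end{lemma}

\begin{proof}
Let $\mu$ be the minimum of $\x^TM\x$ over all $\x\ge\0$ with $\1^T\x=1$ whose support is a clique. Suppose that $\mu\le0$, and let $\x$ be any minimizer, with support $K$. Then $(M\x)[K]=\mu\1$. Hence $\x^TM\y\le0$ for all $\y\ge\0$ supported in $K$, and $K$ has no witness. By (ii), $K\supseteq\supp\z$ for some $\z\in\zs$. Since $\z$ is not a witness, (i) gives $K=\supp\z$. Then $\mu\1^T\z=\x^TM\z=0$, so $\mu=0$.

If $\x$ is not a multiple of $\z$, then for a suitable $t>0$ the vector $\x-t\z$ is nonzero, nonnegative, and has smaller support than $\x$. After scaling it is also a minimizer, so its support is that of some $\z'\in\zs$. But then $\z'$ is a witness for $K$, which is impossible.

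Thus $\x^TM\x\ge0$ for all nonnegative $\x$ supported on cliques, with equality only for multiples of members of $\zs$. Let $r$ be the dimension in the statement. Choose a positive combination $A$ of the matrices $\z\z^T$ outside the finitely many subspaces spanned by fewer than $r$ of them. Then $A\in\cp(G)$ and $\trace(MA)=0$. So every vector in a cp-decomposition of $A$ is a multiple of a member of $\zs$, and $\cpr(A)\ge r$.
\end{proof}

Our matrices $M$ are given by \emph{angles} $\theta_e$ on the edges of $G$: we put $m_{vv}=1$, $m_{uv}=\cos\theta_{uv}$ for $uv\in E(G)$, and $m_{uv}=0$ otherwise. A triangle $T=\{x,y,u\}$ of $G$ is \emph{flat} if the angles of its edges lie in $(0,\pi)$ and have sum $2\pi$. In this case we put
\[\z_T=\sin\theta_{yu}\,\e_x+\sin\theta_{xu}\,\e_y+\sin\theta_{xy}\,\e_u .\]

\begin{lemma}\label{lem:flat}
If $T=\{x,y,u\}$ is flat, then $M\z_T$ vanishes on $T$. If moreover $w$ is adjacent to all of $T$, with angles in $(0,\pi)$, and
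\[\theta_{wx}<|\theta_{yw}-\theta_{yx}|,\qquad \theta_{yw}+\theta_{yu}\ge\pi,\qquad \theta_{yw}+\theta_{yu}+\theta_{wu}\le2\pi,\]
then $(M\z_T)_w>0$.
\end{lemma}

\begin{proof}
Let $\q_y,\q_u,\q_x,\q$ be unit vectors in the plane with arguments $0,\theta_{yu},-\theta_{yx},-\theta_{yw}$. The Gram matrix of the first three is $M[T]$, and $\sum_{v\in T}(\z_T)_v\q_v=\0$. This proves the first claim. The inequalities give $m_{wx}>\q^T\q_x$ and $m_{wu}\ge\q^T\q_u$, while $m_{wy}=\q^T\q_y$. Therefore $(M\z_T)_w>\q^T\sum_{v\in T}(\z_T)_v\q_v=0$.
\end{proof}

Now let $c>0$, and place the vertices of $G$ on a circle of length
\[L=2\pi+6c.\]
Let $d(u,v)\le L/2$ denote distance along the circle. The three distances in a triangle have sum at most $L$, and the triangle is \emph{surrounding} if the sum is $L$. When $d(y,u)<L/2$, the triangle $\{x,y,u\}$ is surrounding exactly when $x$ lies on the shorter arc between the antipodes of $y$ and $u$. We call an edge $uv$ \emph{standard} if
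\[\theta_{uv}=d(u,v)-2c\in(0,\pi).\]
A \emph{standard triangle} is a surrounding triangle with three standard edges. Every standard triangle is flat. For a regular polygon with all edges standard, these are the angles and the zeros of \cite[Section 3]{Lavi}.

\begin{lemma}\label{lem:circle}
Let $K$ be a clique in which every edge $uv$ satisfies $\theta_{uv}\in(0,\pi)$ and $\theta_{uv}<d(u,v)<\pi+2c$. Suppose that the nonstandard edges in $K$ are pairwise disjoint, and that all surrounding triangles in $K$ are standard.
\begin{enumerate}[{\rm(a)}]
\item If $T\subseteq K$ is a surrounding triangle and $w\in K\setminus T$, then $(M\z_T)_w>0$.
\item If $K$ contains no surrounding triangle, then $K$ has a witness.
\end{enumerate}
\end{lemma}

\begin{proof}
No two vertices of $K$ are at equal or antipodal points.

(a) The antipodes of the vertices of $T$ cut the circle into three arcs, each containing one vertex of $T$. Write $T=\{x,y,u\}$, where $x$ is on the same arc as $w$. Then $\{w,y,u\}$ is also surrounding, hence standard and flat. This gives the last two inequalities of Lemma \ref{lem:flat}. The first one holds because
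\[\theta_{wx}<d(w,x)=|d(y,w)-d(y,x)|=|\theta_{yw}-\theta_{yx}|.\]

(b) If $K=\{v\}$, take $\e_v$. Otherwise, by Carath\'eodory's theorem in the plane, $K$ lies in an open half circle. Let $u,v$ be its two extreme vertices, and let $\y=\e_u+\e_v$. Then $(M\y)_u=(M\y)_v=1+\cos\theta_{uv}>0$. For any other $w\in K$, at least one of $uw$ and $wv$ is standard, so
\[\theta_{uw}+\theta_{wv}<d(u,w)+d(w,v)-2c=d(u,v)-2c<\pi.\]
Hence $(M\y)_w=\cos\theta_{uw}+\cos\theta_{wv}>0$.
\end{proof}

This already gives a lower bound for every graph, sparse or dense. Let $\tau(e)$ be the number of triangles containing the edge $e$, and put
\[\omega(0)=0,\qquad \omega(t)=\frac{4(1+\ln(t+1))}{t+2}\quad(t\ge1).\]
For $t\ge1$ the function $\omega$ is less than $3$ and decreases to $0$.

\begin{theorem}\label{thm:local}
Every graph $G$ satisfies $\displaystyle \cpr(G)\ge|E(G)|-\sum_{e\in E(G)}\omega(\tau(e))$.
\end{theorem}

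\begin{proof}
Place the vertices independently and uniformly on a circle of length $1$, and independently choose a uniformly random order of $V(G)$. Call an edge \emph{good} if it lies in a surrounding triangle whose third vertex precedes both of its ends.

Let $\tau(uv)=t\ge1$. The probability that exactly $k$ common neighbours precede both $u$ and $v$ is $(t+1-k)/\binom{t+2}{2}\le 2/(t+2)$. The distance $r$ between $u$ and $v$ is uniform on $[0,1/2]$, and given $r$, each common neighbour independently completes a surrounding triangle with probability $r$. So $uv$ fails to be good with probability at most
\[\sum_{k=0}^t\frac{2}{t+2}\cdot2\int_0^{1/2}(1-r)^k\,dr\le\frac4{t+2}\sum_{k=0}^t\frac1{k+1}\le\omega(t).\]
Fix an outcome with no equal or antipodal points in which at most $\sum_e\omega(\tau(e))$ of the edges lying in triangles are not good.

Rescale the circle to length $2\pi+6c$, with $c$ so small that $2c<d(u,v)<\pi+2c$ for all $u\ne v$. Give each edge that lies in a triangle its standard angle, and each other edge the angle $\pi$. Let $\zs$ consist of the vectors $\z_T$ for the surrounding triangles $T$, and the vectors $\e_u+\e_v$ for the edges $uv$ in no triangle. Each such edge is a maximal clique, and Lemma \ref{lem:circle} applies to all other cliques. So the hypotheses of Lemma \ref{lem:criterion} hold.

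For each good edge $e$ choose a triangle $T_e$ showing that it is good. Order the edges according to their earlier ends. Then $e$ comes after the other two edges of $T_e$, so the matrices $\z_{T_e}\z_{T_e}^T$ are linearly independent. Each edge in no triangle adds one more to the dimension.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Apply Proposition \ref{pro:regularity} with $\eta=\varepsilon/11$, obtaining parts $V_1,\dots,V_k$. Delete the edges inside the parts, in the pairs that are not $\eta$-regular, and in the pairs of density less than $2\eta$. For large $n$ this removes at most $7\eta n^2$ edges. Call the remaining graph $H$.

Suppose that some edge of $H$ between $V_i$ and $V_j$ lies in a triangle of $H$, with third vertex in $V_l$. Then $(V_i,V_l)$ and $(V_j,V_l)$ are $\eta$-regular with density at least $2\eta$. So all but $\eta|V_i|$ vertices $u\in V_i$ have at least $\eta|V_l|$ neighbours in $V_l$. For each such $u$, all but $\eta|V_j|$ vertices of $V_j$ are adjacent to at least $\eta^2|V_l|$ of these neighbours. Summing over the pairs, we see that all but $\eta n^2$ edges of $H$ lie either in no triangle of $H$ or in at least $\eta^2\lfloor n/k_0\rfloor$ of them. By Theorem \ref{thm:local},
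\[\cpr(G)\ge\cpr(H)\ge|E(G)|-7\eta n^2-3\eta n^2-n^2\omega(\eta^2\lfloor n/k_0\rfloor),\]
and this is at least $|E(G)|-\varepsilon n^2$ for large $n$.

For the second claim take $G$ from Proposition \ref{pro:RS}(a). A matrix $A\in\cp(G)$ is the sum of a nonnegative diagonal matrix and $|E(G)|/3$ completely positive matrices, one supported on each triangle. By moving part of one diagonal entry into the diagonal summand, we can make each of the latter a nonnegative positive semidefinite matrix of rank at most $2$. By Proposition \ref{pro:small},
\[\cpr(G)\le\tfrac23|E(G)|+n=|E(G)|-n^{2-o(1)}.\qedhere\]
\end{proof}

\section{Proof of the main result}\label{sec:main}
Throughout this section $n$ is sufficiently large, and $N$ is the odd one of the numbers $n-8$ and $n-9$. We construct a graph $\Lambda$ on $n$ vertices, find it in $G_{n,p}$, define the angles, and compute the dimension in Lemma \ref{lem:criterion}.

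\subsection{The graph $\Lambda$}
Each vertex of $\Lambda$ has an \emph{index} in $\Z_N$. The \emph{gap} of two vertices is the cyclic distance between their indices. The gaps of the edges of $\Lambda$ will be bounded independently of $n$, so we may speak of the left and right end of an edge, the index increasing from left to right. There are three types of edges: \emph{links} have gap $1$, \emph{legs} have odd gap at least $11$, and \emph{bases} have even gap at least $10$. Each link and each base also has a \emph{level}, which is $0$, $1$ or $2$.

Consider a triangle made of a base $xx'$, a link $xy$ and a leg $yx'$. It is \emph{inner} if the gap of the leg is one less than that of the base, and \emph{outer} if it is one more. We say that a link of level $j$ has two \emph{ports}: an inner port of \emph{value} $j$, and an outer port of value $j+1$. An inner triangle \emph{uses} the inner port of its link, and an outer triangle uses the outer port. The triangle is \emph{balanced} if the value of the port it uses is the level of its base.

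\medskip\noindent{\bf The cycle.} Take vertices $v_i$ of index $i$, for $i\in\Z_N$, and links $v_iv_{i+1}$ of level $0$. If $n$ is even, add one vertex of index $0$, joined to $v_1$ by a link of level $0$.

\medskip\noindent{\bf Two cliques.} Let $(o_1,R_1)=(0,11)$ and $(o_2,R_2)=(100,19)$. For $j=1,2$, writing $(o,R)$ for $(o_j,R_j)$, add a clique $Q_j=\{x,y,y',x'\}$ of new vertices with respective indices $o$, $o+1$, $o+R$, $o+R+1$. Its edges $xy$ and $y'x'$ are links of level $j$. Its edges $xy'$ and $yx'$ are legs. The base $xx'$ has level $0$, and the base $yy'$ has level $1$. Attach $Q_j$ to the cycle by
\[\text{the level $0$ links }\ xv_{o+1},\ yv_o,\ y'v_{o+R+1},\ x'v_{o+R},\quad\text{and the legs }\ v_{o+1}x',\ v_oy'.\]
Besides the triangles in $Q_j$, this creates exactly two triangles: the inner triangle $\{x,v_{o+1},x'\}$ and the outer triangle $\{y,v_o,y'\}$. Both are balanced. We now have all $n$ vertices, and all edges have gap at most $20$.

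\medskip\noindent{\bf Ties.} Take two links whose left ends have a large gap $m$, and choose a port of each, with the same value $k$. Suppose that $m$ is odd if the ports are of the same kind (inner or outer), and even otherwise. To \emph{tie} the ports, name the links $xy$ and $x'y'$ as follows: $x$ is the end farther from the other link if the chosen port is inner, and the nearer end if it is outer; likewise for $x'$. The gap of $x$ and $x'$ is then even. Add the base $xx'$, with level $k$, and the legs $yx'$ and $xy'$. This creates two balanced triangles, which use the two chosen ports.

We add ties in the following rounds.
\begin{enumerate}[(T1)]
\item In the first round, tie the outer port of the left link of $Q_1$ to the inner port of the left link of $Q_2$, and do the same for the right links. Here $m=100$ and $m=108$, and the ports have value $2$.
\item In each of the next four rounds, choose a new odd prime $m$, and tie $v_iv_{i+1}$ to $v_{i+m}v_{i+m+1}$ for all $i\in\Z_N$. Use the inner ports in two of these rounds, and the outer ports in the other two. (A leg called for by two ties is added once.)
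\item For each port of value $0$ or $1$ of a link outside the cycle, use one further round to tie it to the port of the same value of some link $v_iv_{i+1}$. There are at most $20$ such rounds.
\end{enumerate}
In each round of (T2) and (T3) we take for $m$ a constant so large that every new edge has more than three times the gap of every older edge. This also holds in (T1). The resulting graph is $\Lambda$. Let $D_0>100$ be an integer, independent of $n$, that bounds the gaps of its edges.

\begin{lemma}\label{lem:pattern}
Every triangle of $\Lambda$ consists of a link, a leg and a base, and is balanced unless it lies in $Q_1$ or $Q_2$. Every base lies in a balanced triangle. The only cliques of $\Lambda$ with more than three vertices are $Q_1$ and $Q_2$.
\end{lemma}

\begin{proof}
This is true before the ties are added. Consider one round. Since $N$ is large, in every triangle one gap is the sum of the other two. So a triangle cannot have exactly one new edge. Nor can it have three, since the ratio of any two new gaps is less than $2$. Hence a new triangle has two new edges and one old edge.

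In (T1) and (T3) the new edges form disjoint paths $y,x',x,y'$, so only the intended triangles appear. In a round of (T2) the new edges join cycle vertices and have just two gaps, which are consecutive integers. The ends of the old edge lie on the same side of the third vertex, so they are consecutive on the cycle. Again the triangle is an intended one.

Thus every triangle has one edge of each type. A clique on four vertices must therefore contain two disjoint links. The other four edges form a $4$-cycle with gaps of the form $m-1,m,m,m+1$, and if one of them is new, all are. But the new edges of a round either form disjoint paths or have only two gaps.
\end{proof}

\subsection{Finding $\Lambda$ in the random graph}
Take a circle of length $L=2N\delta$, where the scale $\delta$ will be fixed later. Place each vertex of index $i$ at the point $i(N-1)\delta$ modulo $L$. This is well defined because $N$ is odd. If $u$ and $v$ have indices $i$ and $i+m$, with $0\le m\le N$, then
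\begin{equation}\label{eq:dist}
d(u,v)=m\delta\quad(m\text{ even}),\qquad d(u,v)=(N-m)\delta\quad(m\text{ odd}).
\end{equation}
So the gap of $u$ and $v$ is $\min\{d(u,v),L/2-d(u,v)\}/\delta$. The ends of a base are close together on the circle, and the ends of a link or a leg are nearly antipodal. The indices $i,i+2,i+4,\dots$ give consecutive corners of a regular $N$-gon.

Let $D=3D_0$, and call two vertices \emph{far} if their gap exceeds $D$. A graph $G$ on $V(\Lambda)$ is \emph{suitable} if:
\begin{enumerate}[(S1)]
\item two vertices that are not far are adjacent in $G$ if and only if they are adjacent in $\Lambda$;
\item any four or fewer vertices have a common neighbour in every arc of length $L/1000$;
\item every edge with far ends lies in a surrounding triangle of $G$ whose vertices are pairwise far.
\end{enumerate}

\begin{lemma}\label{lem:embed}
For fixed $0<p<1$, with probability tending to $1$ the graph $G_{n,p}$ is isomorphic to a suitable graph.
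\end{lemma}

\begin{proof}
Let $G_{n,p}$ have vertex set $V(\Lambda)$. Fix an odd integer $b>3D$, and call $v_b,v_{2b},\dots,v_{\lfloor N/b\rfloor b}$ \emph{hubs}. Any two hubs have gap at least $b$. Let $h=\lceil C\ln n\rceil$, where $C$ is a large constant. Each progression of indices $i,i+2,\dots,i+2h$ contains the indices of at least $h/(3b)$ hubs. So, except with probability at most $n^5(1-p^4)^{h/(3b)-4}=o(1)$, the following holds:
\begin{itemize}
\item[$(*)$] for any four or fewer vertices and any such progression, some hub with index in the progression is adjacent to all of them.
\end{itemize}
Property $(*)$ is preserved when the vertices other than the hubs are permuted. It implies (S2).

Put $m_0=2h+2D+4$ and $r=\lceil\sqrt{\ln n}\,\rceil$. Let $S$ consist of the odd numbers in $(D,5r]$ and the numbers $2rl+1$ and $2rl+3$ with $1\le l\le m_0/(2r)$. Then $|S|=O(\sqrt{\ln n})$. For each even $m$ with $3D<m\le m_0$ there is $k$ such that
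\begin{equation}\label{eq:basis}
k,\ k+2,\ m-k,\ m-k-2\in S.
\end{equation}
Indeed, for $m\le5r$ take the least odd $k>D$. For $m>5r$ take $k=2rl+1$ with $r\le m-2rl<3r$.

We prescribe the status of some pairs of vertices. Pairs with gap at most $D$ are to be as in $\Lambda$. Pairs with even gap in $(D,3D]$ are to be non-edges. Pairs with gap in $S$, except pairs of hubs, are to be edges.

A graph that meets these prescriptions and satisfies $(*)$ is suitable. Only (S3) needs a proof. Since $N$ is odd, the ends of an edge as in (S3) have indices $i$ and $i+m$ with $m$ even, and then $3D<m<N-D$. By (\ref{eq:dist}), it suffices to find a common neighbour of index $i+k$ with $k$ odd and $D<k<m-D$. If $m>m_0$, this is given by $(*)$. If $m\le m_0$, take $k$ from (\ref{eq:basis}). At least one of $v_{i+k}$ and $v_{i+k+2}$ is not a hub, and it is such a common neighbour.

It remains to find a permutation $\psi$ that fixes the hubs, such that each pair $\psi(u)\psi(v)$ has in $G_{n,p}$ the status prescribed for $uv$. We use the matching method of Alon and F\"uredi \cite{AF}. The prescribed pairs form a graph $P$ of maximum degree $\Delta=O(\sqrt{\ln n})$, in which no two hubs are adjacent. By Proposition \ref{pro:HS}, the other vertices split into sets $W_1,\dots,W_{\Delta^2+1}$, each of size $n^{1-o(1)}$, such that two vertices in the same set are neither adjacent in $P$ nor have a common neighbour in $P$.

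We define $\psi$ on each $W_i$ in turn, as a permutation of $W_i$. Let $X$ be the set on which $\psi$ is already defined; so far only pairs inside $X$ have been examined. For $u,w\in W_i$, say that $w$ \emph{fits} $u$ if, for each neighbour $x\in X$ of $u$ in $P$, the pair $w\psi(x)$ has the status prescribed for $ux$. These events depend on disjoint sets of unexamined pairs. They are therefore independent, and each has probability at least $\rho=\min(p,1-p)^\Delta=n^{-o(1)}$. We need a perfect matching in the bipartite graph of fitting pairs. Let $k=|W_i|$. If there is none, then by Hall's theorem some $s\le(k+1)/2$ vertices on one side have no edge to some $k+1-s$ vertices on the other. This has probability at most
\[2\sum_{s\ge1}\bigl(k^2e^{-\rho k/2}\bigr)^s=o(1/n).\]
So all the steps succeed with probability tending to $1$.
\end{proof}

\subsection{The angles and the zeros}
From now on $G$ is a suitable graph. For real parameters $\alpha$ and $\beta$ put
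\[\delta=\frac{\pi}{N-3\alpha},\qquad c=\alpha\delta,\]
so that $L=2N\delta=2\pi+6c$. Give the legs and the edges with far ends their standard angles $d(u,v)-2c$. The angles on $\Lambda$ are as follows, the first line being a consequence of (\ref{eq:dist}) and the other two being definitions:
\begin{equation}\label{eq:angles}
\theta_e=\begin{cases}
\pi-(m-\alpha)\delta & \text{for a leg of gap } m,\\
\pi-(\beta+2j)\delta & \text{for a link of level } j,\\
(m-1-\alpha+\beta+2k)\delta & \text{for a base of gap $m$ and level } k.
\end{cases}
\end{equation}
For all $\alpha$ and $\beta$, the angles of a balanced triangle have sum $2\pi$, and those of a triangle in $Q_j$ have sum $2\pi-2j\delta$.

Both bases of $Q_j$ have the angle $(R_j-\alpha+\beta)\delta$. So all four row sums of $M[Q_j]$ equal
\[F_j(\alpha,\beta)=1+\cos\bigl((R_j-\alpha+\beta)\delta\bigr)-\cos\bigl((\beta+2j)\delta\bigr)-\cos\bigl((R_j-\alpha)\delta\bigr).\]

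\begin{lemma}\label{lem:parameters}
For large $N$ the system $F_1=F_2=0$ has a solution $(\alpha,\beta)$ at which its Jacobian matrix is nonsingular, and which tends to $(7,1)$ as $N\to\infty$.
\end{lemma}

\begin{proof}
The quotient $F_j/\delta^2$ is an analytic function of $(\alpha,\beta,1/N)$ near $(7,1,0)$. At $1/N=0$ it equals $2j\beta+2j^2-(R_j-\alpha)\beta$. For $j=1,2$ these two polynomials vanish at $(7,1)$, with gradients $(1,-2)$ and $(1,-8)$. Now apply the implicit function theorem. At a zero of $F_j$, its gradient is $\delta^2$ times that of $F_j/\delta^2$.
\end{proof}

(In the limit, the two equations are Pythagoras' theorem for the triples $(3,4,5)$ and $(5,12,13)$.) Fix this solution. For large $N$ all angles lie in $(0,\pi)$, and every edge $uv$ other than a link satisfies $\theta_{uv}<d(u,v)<\pi+2c$. The standard edges are the legs and the edges with far ends. Each of them has angle at least $(D-2\alpha)\delta>D_0\delta$, while links and legs have angles greater than $\pi-D_0\delta$. Thus
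\begin{equation}\label{eq:sum}
\theta_e+\theta_{e'}>\pi\quad\text{if $e$ is a link or a leg and $e'$ is standard.}
\end{equation}
Next, let $xy$ be a link, and let $w$ be a common neighbour that is far from both ends. The vertex $x$ is at distance $\delta$ from the antipode of $y$, so $d(w,x)+d(w,y)\le L/2+\delta$. Since $\alpha-1>\beta+4$, we get
\begin{equation}\label{eq:link}
\theta_{wx}+\theta_{wy}\le\pi-(\alpha-1)\delta<\theta_{xy}<\pi,\quad\text{and hence}\quad m_{wx}+m_{wy}>0.
\end{equation}

Let $\zs$ consist of the vectors $\z_T$, for all standard and all balanced triangles $T$, and of the indicator vectors $\z_1,\z_2$ of $Q_1,Q_2$.

\begin{lemma}\label{lem:valid}
The matrix $M$ and the set $\zs$ satisfy the hypotheses of Lemma \ref{lem:criterion}.
\end{lemma}

\begin{proof}
We begin with two observations. First, let $w$ be adjacent in $G$ to all vertices of a clique of $\Lambda$. Then either $w$ extends this clique in $\Lambda$, or $w$ is far from all its vertices. Indeed, if $w$ is not far from one of them, then by (S1) it has gap at most $2D_0$ from each of them, and (S1) applies again.

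Second, Lemma \ref{lem:circle} applies to every clique $K$ of $G$ that contains no link. The nonstandard edges of $K$ are bases. Since $K$ contains no triangle of $\Lambda$, the ends of a base in $K$ are far from all other vertices of $K$. So the bases in $K$ are disjoint. Moreover, no vertex of $K$ has its antipode on the short arc between the ends of a base, so no surrounding triangle in $K$ contains a base.

\medskip\noindent{\bf Condition (i).} Each $M\z$ vanishes on $\supp\z$, by Lemmas \ref{lem:flat} and \ref{lem:parameters}. Let $w$ be adjacent to all of $\supp\z$.

Suppose that $\z=\z_T$ with $T$ standard. If $T\cup\{w\}$ contains no link, use Lemma \ref{lem:circle}(a). Otherwise $wy$ is a link for some $y\in T$. Since $T$ is not a triangle of $\Lambda$, the first observation shows that some $x\in T$ is far from $w$ and $y$. Let $u$ be the third vertex of $T$. We check the inequalities of Lemma \ref{lem:flat}. The first follows from (\ref{eq:link}), applied to the link $wy$ and the vertex $x$. The second is (\ref{eq:sum}). The third follows from (\ref{eq:link}) if $u$ is far from $w$ and $y$. If it is not, then $\{w,y,u\}$ is a triangle of $\Lambda$, and has angle sum at most $2\pi$.

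Suppose that $\z=\z_T$ with $T$ balanced, with link $xy$ and leg $yu$. By Lemma \ref{lem:pattern}, $w$ is far from all of $T$. The first two inequalities of Lemma \ref{lem:flat} follow from (\ref{eq:link}) and (\ref{eq:sum}). The third holds because all edges of $\{w,y,u\}$ are standard.

Suppose that $\z=\z_j$. Again $w$ is far from all of $Q_j$. Applying (\ref{eq:link}) to the two links of $Q_j$ gives $(M\z_j)_w>0$.

\medskip\noindent{\bf Condition (ii).} Let $K$ be a clique containing the support of no member of $\zs$. If $K$ contains no link, use Lemma \ref{lem:circle}(b). So let $xy$ be a link in $K$. If all other vertices of $K$ are far from $x$ and $y$, then $\e_x+\e_y$ is a witness, by (\ref{eq:link}).

Otherwise $xy$ lies in a triangle $T\subseteq K$ of $\Lambda$. As $T$ is not balanced, it lies in some $Q_j$. As $Q_j\not\subseteq K$, all of $K\setminus T$ is far from $T$. Let $M'$ be obtained from $M$ by raising $\theta_{xy}$ to $\pi-\beta\delta$. This makes $T$ flat and preserves (\ref{eq:sum}) and (\ref{eq:link}). Let $\y$ be the vector $\z_T$ for the new angles. The argument given for balanced triangles shows that $(M'\y)[K]\ge\0$. Since $m_{xy}>m'_{xy}$ and all other entries agree, $\y$ is a witness for $K$.
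\end{proof}

\subsection{The dimension}
Let $W$ be the space of functions $f:E(G)\to\R$ that have sum zero on every standard triangle and on every balanced triangle. We shall see that $W$ has dimension $2$. Orient each edge $u\to v$ so that the shorter arc from $u$ to $v$ runs in the positive direction. Surrounding triangles then become directed cycles, and legs point from left to right. The next lemma is the counterpart for suitable graphs of a computation made for complete graphs in \cite[Lemma 4.2]{Lavi}.

\begin{lemma}\label{lem:potential}
For each $f\in W$ there are $s:V(G)\to\R$ and $\kappa\in\R$ such that
\begin{equation}\label{eq:potential}
f(uv)=s(v)-s(u)+\kappa\bigl(3d(u,v)/L-1\bigr)
\end{equation}
for every standard edge $u\to v$.
\end{lemma}

\begin{proof}
In this proof we scale the circle to length $1$, and call $d(u,v)$ the length of the edge $uv$. Since $N$ is large, all edges with length in $[0.01,0.499]$ are standard.

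Call two vertices $w,w'$ \emph{close} if $d(w,w')\le0.02$. A \emph{successor} of a close pair is a common neighbour that lies ahead of each of them by a distance in $[0.3,0.37]$. A \emph{predecessor} is one that lies behind each of them by such a distance. If a successor $x$ is adjacent to a predecessor $y$, then $\{w,x,y\}$ and $\{w',x,y\}$ are standard triangles, so
\[f(wx)-f(w'x)=f(yw')-f(yw).\]
By (S2), successors and predecessors exist, any two successors are adjacent to a common predecessor, and any two predecessors to a common successor. So the two sides have a single value $g(w,w')$, for all successors $x$ and all predecessors $y$. Three pairwise close vertices have a common successor, whence $g(w,w')+g(w',w'')=g(w,w'')$.

Lift the vertices periodically to the real line, and list the lifts in nondecreasing order. By (S2), consecutive lifts are at most $0.001$ apart. Summing $g$ along the list gives a function $\tilde s$ on the lifts with $\tilde s(w')-\tilde s(w)=g(w,w')$ whenever the lifts are at most $0.02$ apart. Over one period $\tilde s$ increases by a constant, which we call $3\kappa$.

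Call an edge \emph{central} if its length is within $0.01$ of $1/3$. For a central edge $u\to v$, lifted along its shorter arc, consider the number
\[\tilde s(v)-\tilde s(u)-f(uv).\]
By the definition of $g$, it is the same for two central edges with a common tail or a common head. By (S2), any two consecutive vertices are the tails of central edges with a common head. So this number is the same for all central edges. By (S2) there is a surrounding triangle of central edges, and summing over it shows that the number is $\kappa$. Subtract from $\tilde s$ the coordinate of the lift multiplied by $3\kappa$. The result is periodic, so it is a function $s$ on $V(G)$, and (\ref{eq:potential}) holds for central edges.

Both sides of (\ref{eq:potential}) have sum zero on a standard triangle. So if (\ref{eq:potential}) holds for two of its edges, it holds for the third. Let $uv$ be a standard edge of length $d\ge0.01$ that is not central. By (S2) it lies in a standard triangle whose other edges have lengths within $0.0005$ of $(1-d)/2$. These lengths exceed $0.01$, and differ from $1/3$ by at most $\frac34|d-\frac13|$. By induction, (\ref{eq:potential}) holds for all standard edges of length at least $0.01$. A shorter standard edge has far ends. By (S3) it lies in a standard triangle, and the other edges of this triangle have lengths greater than $0.49$.
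\end{proof}

Standard and balanced triangles have angle sum $2\pi$ for all values of the parameters. So $W$ contains the two functions
\[f_\alpha(e)=\partial\theta_e/\partial\alpha,\qquad f_\beta(e)=\partial\theta_e/\partial\beta.\]
The purpose of the ties is to leave no other freedom.

\begin{lemma}\label{lem:rigid}
The space $W$ is spanned by $f_\alpha$ and $f_\beta$.
\end{lemma}

\begin{proof}
Let $f\in W$, and take $s$ and $\kappa$ from Lemma \ref{lem:potential}. On a standard edge $\theta=(d/L)(2\pi+6c)-2c$, where $d/L$ does not depend on the parameters and $\partial c/\partial\alpha\ne0$. So on the standard edges $f_\alpha$ is a fixed nonzero multiple of $3d/L-1$. After subtracting a multiple of $f_\alpha$ from $f$, we may assume that $\kappa=0$.

For an edge $e$ of $\Lambda$, let $\sigma(e)$ be the value of $s$ at its right end minus the value at its left end. Then $f=\sigma$ on the legs. Consider a balanced triangle with link $e$ and base $e'$. On its leg, $\sigma$ equals $\sigma(e')-\sigma(e)$ if the triangle is inner, and $\sigma(e')+\sigma(e)$ if it is outer. Since $f$ has sum zero on the triangle,
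\[-f(e')-\sigma(e')=\begin{cases} f(e)-\sigma(e)&\text{if the triangle is inner,}\\ f(e)+\sigma(e)&\text{if it is outer.}\end{cases}\]
Call $f(e)-\sigma(e)$ the \emph{reading} of the inner port of $e$, and $f(e)+\sigma(e)$ the reading of its outer port. The left side above depends only on the base, so tied ports have equal readings.

Two distinct primes generate $\Z_N$. So by (T2) all inner ports on the cycle have the same reading, and so do all outer ports on the cycle. Hence $f$ and $\sigma$ are both constant on the links of the cycle. The sum of $\sigma$ around the cycle is zero, so $\sigma=0$ there. The function $f_\beta$ vanishes on standard edges and equals $-\delta$ on links. After subtracting a multiple of it, we may assume that $f=0$ on the cycle too.

By (T3), every port of value $0$ or $1$ now has reading $0$. So $f=\sigma=0$ on all links of level $0$. These links form a connected spanning subgraph. Therefore $s$ is constant, $\sigma=0$ everywhere, and $f$ vanishes on all standard edges. The inner ports of the links of level $1$ have reading $0$, so $f$ vanishes on these links. By (T1) it then vanishes on the links of level $2$. Finally, every base lies in a balanced triangle, so $f=0$.
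\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:embed}, it suffices to show that $\cpr(G)=|E(G)|$ for a suitable graph $G$. Such a graph is connected and is not a tree, so $\cpr(G)\le|E(G)|$ by Theorem \ref{thm:upper}.

By Lemmas \ref{lem:criterion} and \ref{lem:valid}, the reverse inequality follows if the vectors $(z_uz_v)_{uv\in E(G)}$, for $\z\in\zs$, span $\R^{E(G)}$. Take a vector orthogonal to all of them. Since all angles lie in $(0,\pi)$, we may write it as $(f(e)\sin\theta_e)_{e\in E(G)}$.

For a flat triangle $T$, its inner product with the vector coming from $\z_T$ is
\[\prod_{e\in E(T)}\sin\theta_e\cdot\sum_{e\in E(T)}f(e),\]
as in \cite[Lemma 4.1]{Lavi}. Hence $f\in W$, and $f=\lambda f_\alpha+\nu f_\beta$ for some $\lambda,\nu\in\R$, by Lemma \ref{lem:rigid}. Since $2F_j=2+\sum_{e\in E(Q_j)}\cos\theta_e$ for all values of the parameters, orthogonality to the vector coming from $\z_j$ gives
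\[0=\sum_{e\in E(Q_j)}f(e)\sin\theta_e=-2\left(\lambda\frac{\partial F_j}{\partial\alpha}+\nu\frac{\partial F_j}{\partial\beta}\right),\qquad j=1,2.\]
By Lemma \ref{lem:parameters}, $\lambda=\nu=0$. Thus $f=0$, and the proof is complete.
\end{proof}

The proof uses the non-edges in (S1), so it does not apply to $K_n$, for which Theorem \ref{thm:upper} gives $p_n\le n(n-1)/2$ when $n\ge3$.

We end with the question from \cite{Shak15} of when $\cpr(G)=\tf(G)$. By Theorems \ref{thm:upper} and \ref{thm:lower}, the difference $\cpr(G)-\tf(G)$ equals, up to $o(n^2)$, the least number of edges whose deletion makes $G$ triangle free. Each edge lies in fewer than $n$ triangles. Together with Proposition \ref{pro:RS}(b), this answers the asymptotic form of the question.

\begin{corollary}
For each $n$ let $G_n$ be a graph on $n$ vertices. Then $\cpr(G_n)=\tf(G_n)+o(n^2)$ if and only if $G_n$ has $o(n^3)$ triangles.
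\end{corollary}

\end{document}
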